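\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cov}{\operatorname{cover}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Budget-Free CS-WCP: Sharp Coverage for Robust Conformal Sets\\
Whose Intervals May Miss the True Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-set weighted conformal prediction (CS-WCP) handles unknown group
proportions by taking a union of weighted conformal sets over a rectangle of
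weights. Its known coverage bound is $1-\alpha-\delta_w-\tau_A-\kappa$, where
$\delta_w$ bounds the chance that the rectangle misses the true weights and
$\tau_A+\kappa$ measures misspecification. We prove that the unchanged
algorithm covers with probability at least $1-\alpha-\tau_A-\kappa$, which is
sharp. No multiplicity correction is needed: Clopper--Pearson intervals with
error $1/e$ in each tail suffice for any number of groups. For arbitrary
intervals that are independent across groups, we determine the exact worst-case
coverage from two moments, the mean of the lower endpoint and the mean
reciprocal of the upper endpoint. Nominal coverage can then hold even when the
intervals never contain the truth. For Poisson traffic counts the moment
condition is necessary and sufficient, and the critical tail error lies between
$0.42$ and $0.44$. For fixed sample sizes, intervals one count wide are valid
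and minimal. In a two-group model with $m$ unlabeled records per population and
ample calibration data, they reduce overcoverage from $\Omega(m^{-1/2})$ to
$O(m^{-1})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An evaluation service calibrates an LLM judge on one mixture of tasks and then
applies it to another. The service can count the requests of each type in both
streams, but it has labels only for the first. To keep its prediction sets
valid it must reweight the calibration records, using weights estimated from
those noisy counts.

Weighted conformal prediction (WCP) covers with probability at least $1-\alpha$
when given the true weights \citep{tibshirani}. \citet{cswcp} deal with estimated
weights by enclosing them in a simultaneous confidence rectangle and admitting
every label that some weight vector in the rectangle admits. Their main theorem
gives this procedure, CS-WCP, coverage at least
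\begin{equation}
1-\alpha-\delta_w-\tau_A-\kappa.
\label{eq:old}
\end{equation}
The proof gives up on the event that the rectangle misses the true weights.
This has two costs. The guarantee loses $\delta_w$, and the rectangle must be
wide enough to keep $\delta_w$ small.

We show that neither cost is necessary. A rectangle that misses the truth
sometimes lowers coverage and sometimes raises it, and these effects can be
balanced in finite samples. The main tool is a monotonicity property of the
robust threshold, which lets us average over one group's interval at a time.
It requires no smoothness of the scores and no parametric model for the weight
estimates. Multinomial counts, which are dependent, are handled by a separate
exchange identity.

There are three main results. Theorem~\ref{thm:free} deletes $\delta_w$ from
\eqref{eq:old}, under the same assumptions and for the same algorithm, and shows
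that the remaining bound is attained. Theorem~\ref{thm:moment} gives the exact
worst-case coverage of any rectangle with independent sides in terms of two
moments. Theorem~\ref{thm:poisson} characterizes all valid interval rules for
Poisson counts. Three propositions then treat clustered traffic, minimality of
the intervals, and overcoverage.

\section{Related Work}
\label{sec:related}

\subsection{Conformal prediction with uncertain weights}

The closest work is \citet{cswcp}. The setting, the robust union, its endpoint
form and the total-variation treatment of misspecification are taken from that
paper. Maximizing over a confidence set and adding its error probability is the
device of \citet{berger}. Confidence regions for weights are also used by
\citet{park} and \citet{si} for PAC sets, and recently by \citet{li} and
\citet{jonkers} for conformal sets and predictive systems. These analyses rely
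on the region containing the true weights.

Other bounds charge for the size of the error. \citet{lei} lose half the $L_1$
error of the normalized weights, and \citet{wang} control such errors by
clipping. \citet{jin} allow estimated lower and upper envelopes and lose a term
linear in the amount by which the truth escapes them. \citet{pournaderi} derives
limit laws for training-conditional coverage with estimated weights. Our bounds
are non-asymptotic and marginal, and they allow errors of opposite sign to
cancel. Table~\ref{tab:scope} compares the guarantees.

Two different algorithms also address group shift. Group-weighted conformal
prediction (GWCP) takes its source proportions from the calibration counts $n_g$
\citep{gwcp}. With known target proportions $q_g$ it loses at most
$\max_{g:n_g>0}q_g/n_g$. Its authors also give a corrected variant and an extension
to estimated $q_g$. Calibrating each group separately is valid for all
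proportions \citep{vovk}, but returns every label in a group with fewer than
$1/\alpha-1$ calibration records. Neither analysis applies to WCP with
separately estimated weights or to its robust unions.

\begin{table}[t]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Result & Information about the weights & Coverage lost to weight error\\
\midrule
\citet{lei} & any point estimate & linear in the $L_1$ error\\
\citet{jin} & any envelopes & linear in the envelope violation\\
\citet{cswcp} & count intervals, total error $\delta_w$ & $\delta_w$\\
Theorem~\ref{thm:free} & count intervals, error $1/e$ per tail & none\\
Theorem~\ref{thm:moment} & any independent intervals & sharp function of two
moments, zero if their product is at most one\\
\bottomrule
\end{tabularx}
\caption{Finite-sample marginal guarantees with separately estimated weights.
The first two rows do not require a finite partition.}
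\label{tab:scope}
\end{table}

\subsection{Related ideas outside conformal prediction}

Bounds on the mean reciprocal of an estimate are standard in adaptive false
discovery rate control \citep{storey,blanchard}. Pseudo-marginal sampling
retains exactness with unbiased noisy weights \citep{andrieu}. The interval
$[k/(m+1),(k+1)/(m+1)]$ for a proportion appears in \citet{dempster} and
\citet{walley}. Our exchange identity is a multinomial form of the size-bias
identity used by \citet{chen}, and amounts to the classical elimination of
nuisance parameters by conditioning on pooled counts. We claim none of these
ingredients as new.

\section{Setting and Assumptions}
\label{sec:setting}

The source and target laws of $(X,Y)$ are $P$ and $Q$. We are given a real-valued
nonconformity score $S(x,y)$, a partition $A:\mathcal X\to[G]$ and a level
$\alpha\in(0,1)$. Write $p_g$ and $q_g$ for the masses of group $g$ under $P$ and
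$Q$, and put $r_g=q_g/p_g$.

\begin{assumption}[Overlap and independent samples]
\label{ass}
The score and partition are fixed, and $q_g>0$ implies $p_g>0$. The calibration
sample $(X_i,Y_i)_{i\le n}\sim P^n$, the test point $(X,Y)\sim Q$ and the data
used to estimate the weights are mutually independent.
\end{assumption}

This assumption holds throughout. Groups with $p_g=0$ never occur and are
ignored. Let $\widetilde Q$ have density $r_{A(x)}$ with respect to $P$. The
penalties in \eqref{eq:old} are $\tau_A=\TV(Q_X,\widetilde Q_X)$ and
$\kappa=\E_{Q_X}\TV(Q_{Y\mid X},P_{Y\mid X})$. We use the one-sided quantity
\begin{equation}
\Delta=\sum_{g:q_g>0}q_g\sup_t\bigl\{Q(S>t\mid A=g)-P(S>t\mid A=g)\bigr\},
\qquad 0\le\Delta\le\tau_A+\kappa.
\label{eq:delta}
\end{equation}
This is a routine refinement, verified in Lemma~\ref{lem:reduce}.

A \emph{rectangle} is a random set $\W=\prod_g[L_g,U_g]$, computed from the
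weight data, with $0\le L_g\le U_g\le\infty$, $L_g<\infty$ and $U_g>0$. Write
$z^\pm=\max(\pm z,0)$ and use $0\cdot\infty=0$. Define
\begin{align}
h_g(x,y)&=(1-\alpha)\ind\{A(x)=g\}
+\sum_{i:A(X_i)=g}\bigl(\ind\{S(X_i,Y_i)\ge S(x,y)\}-\alpha\bigr),\nonumber\\
\psi_g(z)&=U_gz^+-L_gz^-,\qquad
\Gamma_\W(x)=\Bigl\{y:\sum_g\psi_g\bigl(h_g(x,y)\bigr)>0\Bigr\}.
\label{eq:set}
\end{align}
WCP with group weights $v$ admits $y$ when $\sum_gv_gh_g>0$. Thus $\Gamma_\W$ is
the union of these sets over finite $v\in\W$, in the endpoint form of
\citet{cswcp}. Their fallback for vanishing total weight can only enlarge the
set, and we omit it. The set grows with $\W$ and is unchanged if $\W$ is
multiplied by a positive number. We study
\[
\cov(\W)=\Prob\{Y\in\Gamma_\W(X)\},
\]
where, as in \eqref{eq:old}, the probability is over all three sources of data.

\section{Robust Unions without a Confidence Budget}
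\label{sec:method}

\subsection{Sharp coverage of CS-WCP}

Let $M\sim\mathrm{Mult}(m_Q,q)$ and $N\sim\mathrm{Mult}(m_P,p)$ be independent
target and source counts, with $m_P,m_Q\ge1$. A \emph{count rule} assigns to each
count $k$ an interval $[\ell(k),u(k)]\subset[0,\infty)$ with $u(k)>0$, possibly
differently in the two samples. It yields the rectangle
\begin{equation}
L_g=\ell^Q(M_g)/u^P(N_g),\qquad U_g=u^Q(M_g)/\ell^P(N_g),
\label{eq:rule}
\end{equation}
where division by zero gives $\infty$.

For $0<\gamma\le1/2$, let $\W_\gamma$ come from the intervals of \citet{clopper}
with error $\gamma$ in each tail. In a sample of size $m$, $\ell(k)$ is the
$\gamma$-quantile of $\mathrm{Beta}(k,m-k+1)$ and $u(k)$ is the
$(1-\gamma)$-quantile of $\mathrm{Beta}(k+1,m-k)$, with $\ell(0)=0$ and $u(m)=1$.
CS-WCP with an equally divided budget uses $\gamma=\delta_w/(4G)<1/4$. The much
narrower rule $[k,k+1]$ gives the \emph{add-one rectangle}
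\begin{equation}
\W_+(M,N)=\prod_g\left[\frac{M_g}{N_g+1},\ \frac{M_g+1}{N_g}\right].
\label{eq:addone}
\end{equation}

\begin{theorem}[Budget-free coverage]
\label{thm:free}
Let $\W=\W_+$, or $\W=\W_\gamma$ with $\gamma\le1/e$. For all $G,n,m_P,m_Q$,
\begin{equation}
\cov(\W)\ \ge\ 1-\alpha-\Delta\ \ge\ 1-\alpha-\tau_A-\kappa.
\label{eq:new}
\end{equation}
The tail errors may differ between intervals, provided each is at most $1/e$.

Conversely, fix any count rule, any $p,q,m_P,m_Q$, and any nonnegative values
of $\tau_A$ and $\kappa$ with sum at most $1-\alpha$. There are a score and laws
with these parameters whose coverage tends to $1-\alpha-\tau_A-\kappa$ as
$n\to\infty$.
\end{theorem}

In particular, \eqref{eq:new} holds for CS-WCP with every equally divided budget
$\delta_w\in(0,1)$. It also holds for any division of $\delta_w\le2/e$ among
equal-tailed intervals. By the converse, intervals wider than those of
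$\W_{1/e}$ do not improve the worst case.

\subsection{Exact worst-case coverage from two moments}

The next result makes no assumption about the kind of data behind the intervals.
It also covers plug-in WCP, for which $L_g=U_g$.

\begin{theorem}[Moment bound]
\label{thm:moment}
Suppose that the pairs $(L_g,U_g)$ are independent across groups and that, for
constants $a_g,b_g\in(0,\infty)$,
\begin{equation}
\E[r_g/U_g]\le a_g,\qquad \E[L_g]\le b_gr_g.
\label{eq:moments}
\end{equation}
Put $\Lambda=\max\{1,\max_{g,h}a_gb_h\}$. Then
\begin{align}
\cov(\W)&\ge\frac{1-\alpha}{1-\alpha+\alpha\Lambda}-\Delta,
\label{eq:odds}\\
\cov(\W)&\ge1-\alpha-\Delta
-\sum_gq_g\bigl\{(1-\alpha)(1-1/a_g)^++\alpha(b_g-1)^+\bigr\}.
\label{eq:average}
\end{align}
For every $\alpha$, $\Lambda\ge1$ and $\Delta\ge0$ for which the right side of
\eqref{eq:odds} is nonnegative, that bound is attained as $n\to\infty$ in a
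two-group example.
\end{theorem}

The extremal example has deterministic weights. Independent random errors are
therefore no more harmful than fixed errors with the same $\Lambda$. The maximum
over groups lies outside the expectations, so there is no price for
multiplicity. Bound \eqref{eq:average} is useful when only rare groups are badly
estimated.

For example, let $V_g$ be independent unbiased estimates of $r_g>0$, with
$V_g\ge r_g/2$ and $\operatorname{Var}(V_g/r_g)\le\sigma^2$. The identity
$1/z=2-z+(z-1)^2/z$ gives $\E[r_g/V_g]\le1+2\sigma^2$. By \eqref{eq:odds},
weight error costs plug-in WCP at most $2\alpha(1-\alpha)\sigma^2$, whereas the
$L_1$ penalty is in general of order $\sigma$. The intervals
$[V_g,(1+2\sigma^2)V_g]$ remove the loss entirely.

Containment of the truth can fail completely. If $V_g=r_g(1\pm\sigma)$ with
independent fair signs and $0<\sigma<1$, the intervals
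$[V_g,V_g/(1-\sigma^2)]$ have $\Lambda=1$. Yet none of them ever contains its
$r_g$.

The theorem also handles clustered requests, for which binomial intervals are
not justified. Below, a summand can be the number of requests in one session,
and sessions may have different distributions.

\begin{proposition}[Clustered traffic]
\label{prop:cluster}
Let the $2G$ totals $M_g,N_g$ be independent, each a finite sum of independent
$[0,B]$-valued variables, with $B>0$. Suppose $\E M_g=c_Qq_g$ and
$\E N_g=c_Pp_g$ for possibly unknown $c_P,c_Q>0$. Then the rectangle
$\prod_g[M_g/(N_g+B),(M_g+B)/N_g]$ has coverage at least $1-\alpha-\Delta$.
\end{proposition}

\subsection{How narrow the intervals can be}

Call a count rule \emph{valid} if its coverage is at least $1-\alpha-\Delta$ for
every level, calibration size, score, partition and pair of laws. When traffic
is logged over a fixed time window, a natural model makes all $M_g$ and $N_g$
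independent Poisson variables with means $m_Qq_g$ and $m_Pp_g$. In that model
validity has an exact criterion. Let $K_\lambda$ be Poisson with mean $\lambda$.

\begin{theorem}[Characterization for Poisson counts]
\label{thm:poisson}
\leavevmode
\begin{enumerate}
\item[(a)] A rule $(\ell,u)$, applied to both Poisson samples, is valid for all
$m_P,m_Q>0$ if and only if
\begin{equation}
\E\left[\frac{\lambda}{u(K_\lambda)}\right]
\E\left[\frac{\ell(K_\mu)}{\mu}\right]\le1
\qquad\text{for all }\lambda,\mu>0.
\label{eq:criterion}
\end{equation}
\item[(b)] For $0<\gamma\le1/2$, let $\ell_\gamma(k)$ be the $\gamma$-quantile
of $\mathrm{Gamma}(k,1)$, with $\ell_\gamma(0)=0$, and let $u_\gamma(k)$ be the
$(1-\gamma)$-quantile of $\mathrm{Gamma}(k+1,1)$. These exact Poisson intervals
\citep{garwood} are valid for all $m_P,m_Q$ if and only if
$\gamma\le\gamma_*$, where
\[
\gamma_*=\max\Bigl\{\gamma:\sup_{\lambda>0}\E[\lambda/u_\gamma(K_\lambda)]\le1\Bigr\}
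\in[0.42,\,0.44).
\]
\item[(c)] For multinomial counts and $\gamma_*<\gamma\le1/2$, the rule
$\W_\gamma$ is invalid for all sufficiently large $m_P=m_Q$.
\end{enumerate}
\end{theorem}

Thus the constant $1/e\approx0.368$ in Theorem~\ref{thm:free} cannot be raised to
$0.44$. The add-one rule cannot be tightened at any fixed sample size.

\begin{proposition}[Minimality]
\label{prop:minimal}
Fix multinomial sample sizes $m_P,m_Q\ge1$. If a valid count rule satisfies
$[\ell(k),u(k)]\subseteq[k,k+1]$ for all $k$ in both samples, then it returns the
same prediction sets as $\W_+$.
\end{proposition}

\section{The Cost in Overcoverage}
\label{sec:cost}

The proof of Theorem~\ref{thm:free} shows that
$\Gamma_{\W_+}\subseteq\Gamma_{\W_\gamma}$ on every data set when $\gamma\le1/e$.
We now quantify the saving. In the \emph{separated model} there are two groups,
$Q=\widetilde Q$, and the score is uniform on $[1,2]$ in group 1 and on $[0,1]$
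in group 2.

\begin{proposition}[Overcoverage]
\label{prop:over}
Let the counts be multinomial.
\begin{enumerate}
\item[(a)] Suppose that $Q=\widetilde Q$, the score has no atoms under $P$, and
$\lambda=\min_g\min(m_Pp_g,m_Qq_g)>0$. Then
\[
0\le\cov(\W_+)-(1-\alpha)\le
\alpha\Bigl(\frac8\lambda+4Ge^{-\lambda/10}\Bigr)+\frac{4\max_gr_g}{n+1}.
\]
\item[(b)] In the separated model with $p=q=(1/2,1/2)$, $m_P=m_Q=m$,
$\alpha\le1/2$ and $\gamma\le1/8$,
\[
\lim_{n\to\infty}\cov(\W_\gamma)-(1-\alpha)\ge\frac{\alpha}{5\sqrt{m+2}}.
\]
\end{enumerate}
\end{proposition}

Part (b) includes two-group CS-WCP with any equally divided budget. In the same
model and limit, part (a) gives overcoverage $O(\alpha/m)$. Bringing overcoverage
below $\varepsilon\alpha$ therefore takes $O(\varepsilon^{-1})$ unlabeled records
with the add-one rule and $\Omega(\varepsilon^{-2})$ with CS-WCP.

\section*{Limitations}

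Like \eqref{eq:old}, our guarantees average over the weight data. A simultaneous
confidence rectangle also gives coverage conditional on those data with
probability at least $1-\delta_w$, and narrow rectangles do not retain that
property. Theorem~\ref{thm:moment} needs independence across groups, which a
shared fitted model will usually violate. The necessity results concern validity
at all levels, and their counterexamples use small $\alpha$. For multinomial
counts we locate the critical Clopper--Pearson tail error only within
$[1/e,\gamma_*]$. Unlabeled counts do not control $\Delta$. We report no
experiments.

\section*{Ethical Considerations}

A marginal guarantee allows poor coverage in an individual group. Removing
conservatism can expose such a group, so deployments that affect people should
also examine coverage group by group.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

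We use two facts about a real random variable with a log-concave density and
standard deviation $\sigma$ \citep[Lemmas 5.4 and 5.5]{lovasz}. Each side of its
mean has probability at least $1/e$ (Gr\"unbaum's inequality), and its density is
at most $1/\sigma$. Beta densities with both parameters at least one are
log-concave.

Draw an array of $n+1$ independent records from $P$, independently of $\W$, with
groups $A_i$ and scores $S_i$. Put
\[
H_g(s)=\sum_{j:A_j=g}\bigl(\ind\{S_j\ge s\}-\alpha\bigr),\qquad
I_i(\W)=\ind\Bigl\{\sum_g\psi_g\bigl(H_g(S_i)\bigr)\le0\Bigr\}.
\]
Then $I_i$ indicates that record $i$ is missed when the others are used for
calibration. Equivalently, $I_i=1$ exactly when $\sum_gv_gH_g(S_i)\le0$ for every
finite $v\in\W$.

For any vector $v\ge0$, the weighted rank inequality of \citet{harrison} reads
\begin{equation}
\sum_iv_{A_i}\ind\Bigl\{\sum_gv_gH_g(S_i)\le0\Bigr\}\le\alpha\sum_iv_{A_i}.
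\label{eq:rank}
\end{equation}
To see this, take a record of smallest score among those whose indicator is one.
Its condition bounds the weight of all records with at least that score by the
right side.

\begin{lemma}[Reduction to an array]
\label{lem:reduce}
The inequalities in \eqref{eq:delta} hold, and
\[
1-\cov(\W)\le\Delta+\frac1{n+1}\E\sum_{i=1}^{n+1}r_{A_i}I_i(\W),
\]
with equality when $Q=\widetilde Q$. Moreover, $\E\sum_ir_{A_i}=n+1$.
\end{lemma}

\begin{proof}
A test point from $\widetilde Q$ is missed with probability
$\E[r_{A_{n+1}}I_{n+1}]$, which equals the displayed average by symmetry. Also
$\E r_{A_i}=\sum_gq_g=1$.

Fix the calibration sample, $\W$ and the test group $g$. The sum in
\eqref{eq:set} is nonincreasing in the test score, so the missed scores form an
upper ray, possibly empty or the whole line. Every such ray is a monotone limit
of rays $(t,\infty)$. The laws $Q$ and $\widetilde Q$ have equal group masses,
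and $\widetilde Q(\cdot\mid A=g)=P(\cdot\mid A=g)$ when $q_g>0$. Replacing
$\widetilde Q$ by $Q$ therefore raises miscoverage by at most $\Delta$.

Letting $t\to\infty$ in \eqref{eq:delta} shows $\Delta\ge0$. Equality of group
masses gives $\Delta\le\TV(Q,\widetilde Q)$. The triangle inequality through
$Q_X(dx)P(dy\mid x)$ bounds this distance by $\tau_A+\kappa$.
\end{proof}

\begin{lemma}[Separated model]
\label{lem:two}
In the separated model, let all group masses be positive and let the law of $\W$
not depend on $n$ or $\alpha$. Put $\rho=r_1L_2/(r_2U_1)$ and $w=\rho q_2/q_1$.
Then
\begin{equation}
\lim_{n\to\infty}\{1-\cov(\W)\}
=\E\Bigl[q_1\min\{1,\alpha(1+w)\}
+q_2\Bigl(\alpha-\frac{1-\alpha}{w}\Bigr)^+\Bigr],
\label{eq:two}
\end{equation}
where the second term is zero at $w=0$. If $\E\rho>1$, then $\cov(\W)<1-\alpha$
for some $\alpha$ and $n$.
\end{lemma}

\begin{proof}
Note that $w=p_2L_2/(p_1U_1)$. Let $s$ be the upper-tail probability of the test
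score within its group, so $s$ is uniform on $[0,1]$. For a test point in group
1, almost surely
\[
(h_1,h_2)/n\to\bigl(p_1(s-\alpha),\,-\alpha p_2\bigr).
\]
The point is eventually missed if $s<\alpha(1+w)$ and eventually covered if
$s>\alpha(1+w)$. In group 2 the limit is $(p_1(1-\alpha),p_2(s-\alpha))$, and the
corresponding cutoff is $\alpha-(1-\alpha)/w$. Bounded convergence gives
\eqref{eq:two}.

After division by $\alpha$, the limit is at least
$\E\min\{q_1/\alpha,q_1+q_2\rho\}$. As $\alpha\downarrow0$, this increases to
$q_1+q_2\E\rho$, which exceeds one if $\E\rho>1$.
\end{proof}

For a count rule with multinomial counts in two groups, independence of the
samples gives
\begin{equation}
\E\rho=\theta^Q(q_2)\,\theta^P(p_1),\qquad
\theta(s)=\sum_{j=0}^m\binom mj s^{j-1}(1-s)^{m-j+1}\frac{\ell(j)}{u(m-j)},
\label{eq:theta}
\end{equation}
where each factor uses the size and rule of its own sample. For the add-one rule,
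$\binom mj\frac{j}{m-j+1}=\binom m{j-1}$ gives $\theta(s)=1-s^m$.

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
\emph{An exchange identity.}
Let $K\sim\mathrm{Mult}(m_Q+1,q)$ and $J\sim\mathrm{Mult}(m_P-1,p)$ be independent
of each other and of the array. Let $e_g$ be the $g$th unit vector, and put
\[
c=\frac{m_P}{m_Q+1},\qquad V_g=\frac{cK_g}{J_g+1}.
\]
The multinomial mass functions satisfy
\[
q_g\Prob(M=k-e_g)=\frac{k_g}{m_Q+1}\Prob(K=k),\qquad
\frac{\Prob(N=j+e_g)}{p_g}=\frac{m_P}{j_g+1}\Prob(J=j).
\]
Hence, for any function $\phi$,
\begin{equation}
r_g\E\bigl[\phi(M,N)\ind\{N_g\ge1\}\bigr]
=\E\bigl[V_g\,\phi(K-e_g,J+e_g)\bigr],
\label{eq:exchange}
\end{equation}
where terms with $K_g=0$ are zero. When $K_g\ge1$, the rectangle
$\W^g=c\,\W_+(K-e_g,J+e_g)$ has sides
\begin{equation}
\Bigl[\frac{c(K_g-1)}{J_g+2},\,V_g\Bigr]\ \text{ in coordinate }g,\qquad
\Bigl[V_h,\,\frac{c(K_h+1)}{J_h}\Bigr]\ \text{ in coordinate }h\ne g.
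\label{eq:sides}
\end{equation}
In particular, the same vector $V$ belongs to every $\W^g$.

\emph{The add-one rectangle.}
Condition on the array and put $d_g=\sum_{i:A_i=g}(I_i(\W_+)-\alpha)$. If $N_g=0$,
then $U_g=\infty$, so $I_i=1$ forces $H_g(S_i)\le0$. In that case
\eqref{eq:rank} with $v=e_g$ gives $d_g\le0$. Therefore
\begin{align*}
\sum_gr_g\E d_g
&\le\sum_gr_g\E\bigl[d_g\ind\{N_g\ge1\}\bigr]
=\E\sum_iV_{A_i}\bigl(I_i(\W^{A_i})-\alpha\bigr)\\
&\le\E\sum_iV_{A_i}\Bigl(\ind\Bigl\{\sum_hV_hH_h(S_i)\le0\Bigr\}-\alpha\Bigr)\le0.
\end{align*}
The last three steps use \eqref{eq:exchange}, $V\in\W^{A_i}$ and \eqref{eq:rank},
respectively. Lemma~\ref{lem:reduce} now proves \eqref{eq:new} for $\W_+$.

\emph{Clopper--Pearson rectangles.}
The beta laws defining $\ell(k)$ and $u(k)$ have means $k/(m+1)$ and
$(k+1)/(m+1)$. For tail errors at most $1/e$, Gr\"unbaum's inequality gives
\[
\ell(k)\le\frac{k}{m+1},\qquad u(k)\ge\frac{k+1}{m+1}.
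\]
These inequalities also hold for $\ell(0)=0$ and $u(m)=1$. The rectangle thus
contains $\frac{m_P+1}{m_Q+1}\W_+$, and its prediction set contains
$\Gamma_{\W_+}$.

\emph{Sharpness.}
Let $X=(g,z)$, $Y\in\{0,1\}$ and $S=z+3y$. Under $P$, let $z$ be uniform on
$[0,1]$ in every group and let $Y=0$. To construct $Q$, move conditional mass
$\tau_A$ in each group from $[0,1-\alpha)$ uniformly onto $(1-\alpha,1]$. Then
set $Y=1$ on a subset of $[0,1-\alpha)$ with remaining conditional mass $\kappa$.
The penalties have the prescribed values.

If the test score exceeds $1-\alpha$, all $h_g$ are eventually negative and the
point is missed. If it is below $1-\alpha$, all $h_g$ are eventually positive and
the point is covered. The latter event has probability $1-\alpha-\tau_A-\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

\begin{proof}
Condition on the array, so that expectations are over $\W$ alone. Let $n_g$ be
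the number of its records in group $g$, and put $D=\sum_gr_gn_g$.

\emph{Step 1: degenerate endpoints.}
If $r_g=0$, then $L_g=0$ almost surely and $\psi_g\ge0$. Deleting that group can
only increase the indicators $I_i$ of the other records, and its own records have
zero weight. So assume that all $r_g>0$ and that $\nu\ge1$ records remain. (If
none remains, there is nothing to bound.)

Next, clip every endpoint to $[1/k,k]$. Independence is preserved, and
\eqref{eq:moments} holds with $a_g+r_g/k$ and $b_g+1/(kr_g)$. For each outcome the
clipped rectangle $\W_k$ lies inside $\W$ for all large $k$, so
$I_i(\W)\le\liminf_kI_i(\W_k)$. The bounds below are continuous in $a_g,b_g$. By
Fatou's lemma, it suffices to prove them for endpoints bounded away from zero
and infinity.

\emph{Step 2: a continuous threshold.}
Number the records so that $S_1\ge\dots\ge S_\nu$. For $t\in[0,\nu]$, define
\[
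f_g(t)=\sum_{i:A_i=g}\bigl(\min\{1,(t-i+1)^+\}-\alpha\bigr),\qquad
\Psi(t)=\sum_g\psi_g(f_g(t)).
\]
These functions are continuous and nondecreasing, and $\Psi(0)<0<\Psi(\nu)$.
Let $T$ be the largest zero of $\Psi$, and set
\[
\xi_g=f_g(T),\qquad\zeta_g=\psi_g(\xi_g).
\]
Then
\begin{equation}
\sum_g\zeta_g=0,\qquad-\alpha n_g\le\xi_g\le(1-\alpha)n_g.
\label{eq:balance}
\end{equation}
We have $f_g(i)\le H_g(S_i)$, including when scores tie. Thus $I_i=1$ implies
$\Psi(i)\le0$, and hence $i\le T$. Consequently,
\begin{equation}
\sum_ir_{A_i}(I_i-\alpha)\le\sum_gr_g\xi_g.
\label{eq:excess}
\end{equation}

\emph{Step 3: varying one interval.}
Fix $g$ and all intervals except the $g$th. The function
$R(t)=\sum_{h\ne g}\psi_h(f_h(t))$ is then fixed and nondecreasing. Consider two
values $[L,U]$ and $[L',U']$ of the remaining interval. Write $(T,\xi,\zeta)$
and $(T',\xi',\zeta')$ for the resulting values of $(T,\xi_g,\zeta_g)$. Since
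$\xi=f_g(T)$ and $\zeta=-R(T)$, and likewise with primes,
\begin{equation}
(\xi-\xi')(\zeta-\zeta')\le0.
\label{eq:opposite}
\end{equation}
This has three consequences.
\begin{enumerate}
\item[(i)] The numbers $\xi$ and $\xi'$ have the same sign in $\{-1,0,1\}$.
Indeed, $\zeta$ has the sign of $\xi$ and $\zeta'$ that of $\xi'$, so different
signs would make the product in \eqref{eq:opposite} positive.
\item[(ii)] If the sign is positive and $U\le U'$, then $\zeta\le\zeta'$.
Otherwise \eqref{eq:opposite} gives $\xi\le\xi'$, whence
$\zeta=U\xi\le U'\xi'=\zeta'$, a contradiction.
\item[(iii)] If the sign is negative and $L\le L'$, then $|\xi|\ge|\xi'|$.
Otherwise $|\zeta|=L|\xi|<L'|\xi'|=|\zeta'|$, and the product in
\eqref{eq:opposite} is again positive.
\end{enumerate}
So, given the other intervals, $\zeta_g^+$ is a nondecreasing function of $U_g$,
and $\xi_g^-$ is a nonincreasing function of $L_g$.

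\emph{Step 4: averaging.}
Chebyshev's association inequality states that a nondecreasing and a
nonincreasing function of one random variable have nonpositive covariance. Apply
it, conditionally on the other intervals, to the products
\[
\xi_g^+=\zeta_g^+\cdot(1/U_g),\qquad\zeta_g^-=L_g\cdot\xi_g^-.
\]
By independence, conditioning does not change the means of $1/U_g$ and $L_g$.
Removing the conditioning and using \eqref{eq:moments} gives
\begin{equation}
r_g\E\xi_g^+\le a_g\E\zeta_g^+,\qquad
\E\zeta_g^-\le b_gr_g\E\xi_g^-.
\label{eq:key}
\end{equation}

\emph{Step 5: the two bounds.}
Put $x_\pm=\sum_gr_g\E\xi_g^\pm$. From \eqref{eq:balance} and \eqref{eq:key},
\[
x_+\le\Lambda x_-,\qquad\frac{x_+}{1-\alpha}+\frac{x_-}{\alpha}\le D.
\]
With $\beta=\alpha\Lambda/(1-\alpha+\alpha\Lambda)$, these imply
$x_+\le(1-\alpha)\beta D$. Therefore
\[
\sum_gr_g\E\xi_g=x_+-x_-\le(1-1/\Lambda)x_+\le(\beta-\alpha)D.
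\]
Alternatively, subtracting $\sum_g\E\zeta_g=0$ and using the same two displays
\eqref{eq:balance} and \eqref{eq:key},
\begin{align*}
\sum_gr_g\E\xi_g
&\le\sum_gr_g\bigl\{(1-1/a_g)\E\xi_g^++(b_g-1)\E\xi_g^-\bigr\}\\
&\le\sum_gr_gn_g\bigl\{(1-\alpha)(1-1/a_g)^++\alpha(b_g-1)^+\bigr\}.
\end{align*}
Insert each bound into \eqref{eq:excess} and average over the array, under which
$r_gn_g$ has mean $(n+1)q_g$. Lemma~\ref{lem:reduce} gives \eqref{eq:odds} and
\eqref{eq:average}.

\emph{Sharpness.}
Take the separated model with $p=q=(\beta,1-\beta)$, $L_1=U_1=1/\Lambda$ and
$L_2=U_2=1$. The moment constants are $a=(\Lambda,1)$ and $b=(1/\Lambda,1)$, and
$w=(1-\alpha)/\alpha$. By Lemma~\ref{lem:two} and its proof, in the limit group 1
is missed and group 2 is covered.

Realize this model with $X=(g,z)$, $S=z+3y$ and $Y=0$. In the target, change the
label to one on a part of group 2 of mass $d\le1-\beta$. This gives $\Delta=d$.
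The changed points exceed every calibration score and are eventually missed, so
coverage tends to $1-\beta-d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cluster}}

\begin{proof}
Let $Z=\sum_jZ_j$ have independent summands in $[0,B]$. With $0/0=0$,
\[
\E Z\cdot\E\frac1{Z+B}
\le\sum_j\E Z_j\cdot\E\frac1{Z-Z_j+B}
=\sum_j\E\frac{Z_j}{Z-Z_j+B}
\le\E\sum_j\frac{Z_j}{Z}\le1.
\]
Multiply the rectangle by $c_P/c_Q$, which leaves the prediction set unchanged.
The rescaled endpoints satisfy
\[
\E\frac{r_g}{U_g}=\E\frac{c_Qq_g}{M_g+B}\cdot\E\frac{N_g}{c_Pp_g}\le1,\qquad
\E L_g=r_g\,\E\frac{c_Pp_g}{N_g+B}\le r_g.
\]
Theorem~\ref{thm:moment} applies with $\Lambda=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}

\begin{proof}
(a) Multiply the rectangle by $m_P/m_Q$. For $q_g>0$, both $\E[r_g/U_g]$ and
$\E[L_g/r_g]$ are then products of the form \eqref{eq:criterion}. Letting
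$\mu\downarrow0$ shows that \eqref{eq:criterion} forces $\ell(0)=0$, so $L_g=0$
when $q_g=0$. Under \eqref{eq:criterion}, Theorem~\ref{thm:moment} therefore
applies with $\Lambda=1$.

Conversely, suppose the product equals $t>1$ for some $\lambda,\mu$. In the
separated model, give $M_1,N_2$ mean $\lambda$ and $M_2,N_1$ mean $\mu$. Then
\[
\rho=\frac{\lambda^2}{\mu^2}\cdot\frac{\ell(M_2)\ell(N_1)}{u(M_1)u(N_2)}
\]
has mean $t^2>1$. The rule is invalid by Lemma~\ref{lem:two}.

(b) Let $s_k=\Prob(K_k\le k-1)=\Prob\{\mathrm{Gamma}(k,1)>k\}$. We have
\[
s_{k+1}-s_k=\frac{e^{-k}k^k}{k!}-\int_k^{k+1}\frac{e^{-x}x^k}{k!}\,dx>0,
\]
because the integrand is largest at $x=k$. The central limit theorem gives
$s_k\to1/2$. Thus $s_k\le1/2$, and so $\ell_\gamma(k)\le k$. Since
$\ell_\gamma(k)/k\to1$, it follows that $\sup_\mu\E[\ell_\gamma(K_\mu)]/\mu=1$.
By (a), validity is equivalent to $F_\gamma(\lambda)\le1$ for all $\lambda$, where
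\[
F_\gamma(\lambda)=\E\frac{\lambda}{u_\gamma(K_\lambda)}
=\sum_{k\ge1}\frac{e^{-\lambda}\lambda^k}{k!}\cdot\frac{k}{u_\gamma(k-1)}.
\]
This expression is nondecreasing in $\gamma$, and it is left-continuous by
monotone convergence. Together with the next paragraph, this shows that the valid
levels form an interval $(0,\gamma_*]$. The numerical bounds below can be checked
by substitution, since $u_\gamma(k-1)$ is the point where the decreasing function
$e^{-x}\sum_{j<k}x^j/j!$ equals $\gamma$.

Take $\gamma=0.42$. Since $s_3=8.5e^{-3}>0.42$, we have $u_\gamma(k-1)\ge k$ for
all $k\ge3$. Also $u_\gamma(0)\ge0.867$, $u_\gamma(1)\ge1.94$ and
$u_\gamma(3)\ge4.06$. Hence
\begin{align*}
e^\lambda\{F_\gamma(\lambda)-1\}
&\le-1+0.16\lambda+0.016\lambda^2-0.0006\lambda^4\\
&\le-0.6+0.032\lambda^2-0.0006\lambda^4
\le-0.6+\frac{0.032^2}{0.0024}<0,
\end{align*}
where the second step uses $\lambda\le(\lambda^2+25)/10$. So $\gamma_*\ge0.42$.

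Take $\gamma=0.44$. The values $u_\gamma(0),\dots,u_\gamma(9)$ are at most
\[
0.83,\ 1.88,\ 2.93,\ 3.97,\ 5.01,\ 6.04,\ 7.07,\ 8.10,\ 9.13,\ 10.15.
\]
The first ten terms of $F_\gamma(4)$ then sum to more than $1.006$. So
$\gamma_*<0.44$.

(c) Choose $\lambda$ with $F_\gamma(\lambda)>1$. In the separated model, take
$m_P=m_Q=m$ and $q_1=p_2=\lambda/m$. For fixed $k$, the Clopper--Pearson
endpoints satisfy $m\,u(k)\to u_\gamma(k)$ and $\ell(m-k)=1-u(k)\to1$. Put
$j=m-k$ in \eqref{eq:theta}. The Poisson limit and Fatou's lemma give
\[
\liminf_{m\to\infty}\theta(1-\lambda/m)\ge F_\gamma(\lambda)>1.
\]
Thus $\E\rho>1$ for all large $m$, and Lemma~\ref{lem:two} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimal}}

\begin{proof}
In either sample, $\ell(j)/u(m-j)\ge j/(m-j+1)$, so $\theta(s)\ge1-s^m$. Suppose
that in one sample $\ell(k)>k$ for some $k\le m$, or $u(k)<k+1$ for some $k<m$.
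Then one of these ratio inequalities is strict. For some $C>0$ and $0\le j\le m$,
\[
\theta(s)\ge1-s^m+Cs^{j-1}(1-s)^{m-j+1},
\]
which exceeds one for small $s$. Fix such an $s$. The argument of the other
factor in \eqref{eq:theta} can be chosen freely, and the lower bound for that
factor tends to one as its argument tends to zero. We can therefore make
$\E\rho>1$, which contradicts validity by Lemma~\ref{lem:two}.

Only the values $u^Q(m_Q)$ and $u^P(m_P)$ can still differ from the add-one rule,
and they do not affect \eqref{eq:set}. The first is used only when $M_g=m_Q$ and
$h_g>0$. All other lower endpoints then vanish, and the label is admitted. The
second is used only when $N_g=m_P$ and $h_g<0$. All other upper endpoints are
then infinite, and the label is admitted exactly when another coefficient is
positive.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:over}}

\begin{proof}
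(a) The lower bound is Theorem~\ref{thm:free}. The upper bound is trivial for
$\lambda\le8$, so assume $\lambda>8$. Call $(M,N)$ typical if every count lies
between $1/2$ and $3/2$ times its mean. By Chernoff's bounds, this has probability
at least $1-4Ge^{-\lambda/10}$. Let $\mathcal G$ be the set of pairs
$(M+e_g,N-e_g)$ obtained from a typical pair and any $g$.

Use $K,J,V,\W^g$ from the proof of Theorem~\ref{thm:free}. If
$(K,J)\in\mathcal G$, then $V_h\le4r_h$ and $K_h,J_h\ge k_0:=\lambda/2-1$ for all
$h$. By \eqref{eq:sides}, every $v$ in every $\W^g$ satisfies
\[
(1-1/k_0)^2\le v_h/V_h\le(1+1/k_0)^2.
\]
Write $\pi_i^v=\sum_jv_{A_j}\ind\{S_j\ge S_i\}/\sum_jv_{A_j}$, and put
\[
\alpha'=\alpha\Bigl(\frac{k_0-1}{k_0+1}\Bigr)^2=\alpha(1-4/\lambda)^2.
\]
On $\mathcal G$, the inequality $\pi_i^V\le\alpha'$ implies $\pi_i^v\le\alpha$
for all such $v$, and hence $I_i(\W^{A_i})=1$. The scores are almost surely
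distinct, so accumulating weight in decreasing score order gives
\[
\sum_iV_{A_i}\ind\{\pi_i^V\le\alpha'\}\ge\alpha'\sum_iV_{A_i}-\max_hV_h.
\]
The equality case of Lemma~\ref{lem:reduce} and \eqref{eq:exchange} now yield
\[
1-\cov(\W_+)\ge\alpha'\sum_gp_g\E\bigl[V_g\ind\{(K,J)\in\mathcal G\}\bigr]
-\frac{4\max_gr_g}{n+1}.
\]
By \eqref{eq:exchange} again, the $g$th summand is at least
$q_g\Prob\{(M,N)\text{ is typical}\}$. The claim follows from
$\alpha(1-8/\lambda)\le\alpha'\le\alpha$.

(b) Here $w=\rho$. The integrand in \eqref{eq:two} equals $\alpha(1+w)/2$ when
$w\le(1-\alpha)/\alpha$. For larger $w$ we have $w\ge1$, and so
\[
1+\frac{\alpha w-(1-\alpha)}{w}\le\alpha(1+w).
\]
The limiting miscoverage is therefore at most $\alpha(1+\E\rho)/2$.

For $k<m$, the law $\mathrm{Beta}(k+1,m-k)$ has mean $\mu=(k+1)/(m+1)$ and
variance $\sigma^2=\mu(1-\mu)/(m+2)$. By the two log-concavity facts, its mass
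above $\mu+t\sigma$ is at least $1/e-t$ for $t\ge0$. With $t=0.24$ this exceeds
$1/8$, so $u(k)\ge\mu+t\sigma$. Put $\eta=2t/\sqrt{m+2}$. Using
$(1-x)/(1+y)\le1/(1+x+y)$ for $x,y\ge0$, and $\mu(1-\mu)\le1/4$, we obtain
\[
\frac{\ell(m-k)}{u(k)}=\frac{1-u(k)}{u(k)}
\le\frac{1-\mu}{\mu}\Bigl(1+\frac{t\sigma}{\mu(1-\mu)}\Bigr)^{-1}
\le\frac{m-k}{k+1}\cdot\frac1{1+\eta}.
\]
For $k=m$ the two outer expressions are zero. Comparison with the add-one rule in
\eqref{eq:theta} gives $\E\rho\le(1+\eta)^{-2}$. This is at most $1-\eta$ because
$\eta<0.3$. The limiting overcoverage is thus at least
$\alpha\eta/2=0.24\,\alpha/\sqrt{m+2}$.
\end{proof}

\section{Complete Algorithm}
\label{app:algorithm}

Fix the score, the partition and $\alpha$. Count the groups in the two unlabeled
samples and set $L_g=M_g/(N_g+1)$ and $U_g=(M_g+1)/N_g$, with $U_g=\infty$ when
$N_g=0$. For clustered traffic as in Proposition~\ref{prop:cluster}, add $B$ in
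place of $1$. For a test input and candidate label, compute the coefficients
$h_g$ and apply \eqref{eq:set}. Given the groupwise tail counts, this takes
$O(G)$ operations per label, as in CS-WCP. There is no confidence budget to
choose.

\end{document}
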